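# A k-hop Collaborate Game Model: Approximability Beyond Adaptive Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-hop Collaborate Game Model of Guo and Wu, a company invites $b$ users of an $n$-user social network one at a time, and each user who accepts recruits participants up to $k$ hops away. Adaptive greedy is known to be a $(1-1/e)$-approximation when $k\le1$ or all edge probabilities equal one. The known general guarantee is only of order $1/n$. We prove three results for the general case. First, if all edge probabilities are at least $p$, the exact worst-case ratio of adaptive greedy is $1-e^{-p^{k-1}}$. Second, for $k=2$ and arbitrary probabilities, we give a polynomial-time policy with ratio $\Omega(1/\log^{(d)}n)$ for any fixed $d$, where $\log^{(d)}$ is the $d$-fold iterated logarithm. Greedy can have ratio $O(n^{-1/2})$ in this setting. Third, for every $k\ge3$, no polynomial-time policy has ratio $\Omega(n^{-1+\varepsilon})$ or $\Omega(p^{\lfloor k/3\rfloor-\varepsilon})$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

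## I. Introduction

Activities in online social networks spread from friend to friend, usually over a short distance. Influence maximization [3] asks where such a spread should start. Guo and Wu [1] introduced a version with a hop limit $k$, revenues $R_0\ge\dots\ge R_k$ that depend on a participant's distance from an initiator, and invitations that may be refused. Its adaptive form is called A-RMKCG (Adaptive Revenue Maximization under $k$-hop Collaborate Game).

The main theorem of [1] states that their greedy policy, Adaptive-Invitation, has ratio $1-1/e$ if $k\le1$ or every edge has probability one. The general case was left open. In a sequel [2], the same authors proved the ratio
$$1-e^{-1/\delta},\qquad \delta=\frac{R_0+(n-1)R_1}{R_0-R_1}. \tag{1}$$
To our knowledge this is the best general bound. It is $\Theta(1/n)$ for a fixed revenue vector with $R_0>R_1$, and it is vacuous when $R_0=R_1$.

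The difficulty is that an invitation also yields information. It can reveal which other users are worth inviting, and greedy gives this no value. We show that such information can be exploited efficiently for two hops, but not for three. Let $p_{\min}$ be the smallest edge probability. Our contributions are the following.

1. For every $k$, Adaptive-Invitation has ratio at least $1-\exp(-p_{\min}^{k-1})$, and this is tight (Theorem 2). Both cases of the theorem in [1] follow. With the probability $1/2$ used in the experiments of [1], the ratio is at least $0.393$ for $k=2$ and $0.221$ for $k=3$. For their revenue vectors and $n=1000$, (1) is below $0.0004$.
2. For $k=2$, a new policy has ratio $\Omega(1/\log^{(d)}n)$ for any fixed $d$, with no assumption on the probabilities or the revenues (Theorem 3).
3. For $k\ge3$, the dependence on $n$ in (1) is essentially optimal for polynomial-time policies, and the best ratio in terms of $p_{\min}$ is $p_{\min}^{\Theta(k)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorems 1 and 2).

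**Organization:** Section II covers earlier work and Section III fixes the model. Section IV describes the policies, Section V analyzes them and proves hardness, and Section VI lists what remains open.

## II. Related Work

Golovin and Krause [4] proved the ratio $1-1/e$ for adaptive submodular objectives. They also gave strong inapproximability for general objectives with correlated states. In our hardness result all states are independent.

Greedy has been analyzed without adaptive submodularity through curvature [2], [5], the regret ratio [6], and the adaptive submodularity ratio [7]. The passage from a bound on marginal gains to the ratio in Theorem 2 is the standard argument of these works. What is new there is the sharp bound for this model.

For cascades with no hop limit, constant ratios under myopic feedback appear in [8], [9], and recent bounds on the adaptivity gap under full-adoption feedback appear in [10]. There the cascade eventually passes every live edge it reaches, so those results do not cover A-RMKCG.

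Paying for one user in order to gain access to its neighbors is the theme of two-stage adaptive seeding [11], [12]. Our two-hop policy must compete with policies that repeat this step arbitrarily often. Its top-down rounding follows the idea of Garg, Konjevod and Ravi [13] for group Steiner trees. One stage of our reduction is a stochastic form of min-sum set cover [14].

## III. Problem and Preliminaries

### A. Collaborate Game

The input consists of an undirected graph $G=(V,E)$ with $|V|=n$, edge probabilities $p_e\in(0,1]$, arbitrary acceptance probabilities $\theta_u\in[0,1]$, a budget $1\le b\le n$, and revenues $R_0\ge\dots\ge R_k>0$, where $k\ge1$. Edge $e$ is *live* with probability $p_e$, and user $u$ accepts an invitation with probability $\theta_u$. All these events are independent.

Let $S$ be the set of *initiators*, that is, invited users who accepted. Let $N_j(S)$ be the set of users within distance $j$ of $S$ along live edges. A user at distance $j\le k$ from $S$ earns $R_j$. With $R_{k+1}=0$ and $a_j=R_j-R_{j+1}\ge 0$, the total revenue is
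$$f=\sum_{j=0}^k a_j\,|N_j(S)|. \tag{2}$$

### B. Problem Definition

A policy invites at most $b$ distinct users in sequence. Its *observation* $\psi$ consists of the answers received and the states of all edges with an endpoint in $N_{k-1}(S)$. This is the feedback illustrated in Example 2 of [1].

**Problem 1 (A-RMKCG).** Find a policy $\pi$ that maximizes the expected revenue $f_{avg}(\pi)$.

We write $\mathrm{OPT}$ for the maximum, and $\Delta(u|\psi)$ for the expected gain from inviting $u$ given $\psi$. We set $\log^{(0)}n=n$ and $\log^{(i+1)}n=\max\{1,\log_2\log^{(i)}n\}$.

### C. A Directed Form for Two Hops

Let $k=2$. Put $p_{vv}=1$, and $p_{vy}=0$ for nonadjacent $v\ne y$. Give each user $v$ an answer $\xi_v\sim\mathrm{Bernoulli}(\theta_v)$ and a set $A_v$ that contains each $y$ with probability $p_{vy}$, all independently.

The users in $X=\bigcup_{u\in S}A_u$ are *exposed*. The policy sees $\xi_u$ for invited $u$ and $A_v$ for exposed $v$. Each user $z$ gives three *targets* $(0,z),(1,z),(2,z)$. They are collected when $z\in S$, when $z\in X$, and when $z\in\bigcup_{v\in X}A_v$, respectively. Target $t=(j,z)$ is worth $a_t=a_j$.

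Replacing undirected edges by independent arcs is a familiar device (see, e.g., [10]). We verify it for this feedback.

**Lemma 1.** For $k=2$, a policy for either form can be run in the other with the same expected revenue.

*Proof.* Expose users one at a time, starting with the new initiator if it is not yet exposed. When $v$ is exposed, its edges to unexposed users have not been read. For such a user $y$, let $y\in A_v$ exactly when $\{v,y\}$ is live. For previously exposed $y$, use a fresh coin. Then $A_v$ has the required law and is independent of the past.

The set $A_v$ differs from $N_1(\{v\})$ only in previously exposed users. By induction, $X=N_1(S)$ and $\bigcup_{v\in X}A_v=N_2(S)$. The two observations differ only by the fresh coins, which a policy can generate or ignore. ∎

## IV. Algorithm

### A. Adaptive-Invitation Algorithm

The policy $\pi_a$ of [1] repeats the following step $b$ times: invite an uninvited user that maximizes $\Delta(u|\psi)$, and update $\psi$.

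### B. The Chain Program

For the rest of this section let $k=2$, and fix an integer $d\ge1$. Put $J=1+\lceil\log_2(1/p_{\min})\rceil$.

**Definition 1.** A triple $(m,x,w)$, with $w\in\mathbb R^V$, is *admissible for $v$* if $0\le w_y\le x\le m$ and $w_y\le p_{vy}m$ for all $y$, and
$$\sum_y\lambda_yw_y\le 2x\sum_{y:\lambda_y>0}2^{\lambda_y}p_{vy}+jx+2^{-j}m \tag{3}$$
for all $\lambda\in\{0,\dots,J\}^V$ and all integers $j\ge0$.

Here $m$ stands for the probability that $v$ is a candidate for invitation, $x$ for the probability that it is invited, and $w_y$ for the probability that it is invited and $y\in A_v$. Inequality (3) limits how far the choice of whom to invite can bias $A_v$. Admissibility is preserved by scaling the triple and by lowering entries of $w$ toward zero.

Let $D=\min\{d+2,b+1\}$. A *chain* is a sequence $P$ of between $1$ and $D$ distinct users. Its last user is $v(P)$, and $Py$ denotes $P$ followed by $y$. We write $Q\prec P$ if $Q$ is a proper, possibly empty, prefix of $P$. A chain of length one is a *root*.

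A chain $P$ with last user $v$ *hits* $(1,v)$ and every $(2,z)$ with $z\in A_v$. A root also hits $(0,v)$, but a root hits nothing unless $\xi_v=1$. Let $h_{P,t}$ be the probability that $P$ hits $t$.

The program has nonnegative variables $m_P,x_P,w_{P,y},c_{P,t}$. Write $s_P=\theta_{v(P)}x_P$ and $s_\emptyset=1$. It maximizes $\sum_{P,t}a_tc_{P,t}$ subject to:

- **(C1)** $(m_P,x_P,w_P)$ is admissible for $v(P)$, and $x_P=m_P$ for roots.
- **(C2)** $m_{Py}=\theta_{v(P)}w_{P,y}$ whenever $Py$ is a chain.
- **(C3)** $c_{P,t}\le h_{P,t}m_P$.
- **(C4)** For every chain or empty sequence $Q$, every user $y$ and every target $t$,
$$\sum_{P\succ Q}x_P\le b\,s_Q,\qquad \sum_{P\succ Q,\ v(P)=y}m_P\le s_Q,\qquad \sum_{P\succ Q}c_{P,t}\le s_Q.$$

Denote its optimal value by $\mathrm{LP}$.

### C. Chain-Invitation Algorithm

The first subroutine turns an admissible triple into a decision rule.

**Algorithm 1: Select.** The input is a triple $(m,x,w)$ admissible for $v$, and the set $A_v$.

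1. If $x=0$, decline. Otherwise let $q=x/m$, $j=\lceil\log_2(1/q)\rceil$ and $\beta_y=w_y/(16x)$.
2. Let $\lambda_y$ be the least nonnegative integer with $2^{\lambda_y}p_{vy}\ge2\beta_y$. Call $y$ *heavy* if $\lambda_y>(j+1)/2$, and *light* otherwise. By a fair coin, let $C$ be the set of heavy users or the set of light users.
3. Let $\mu$ and $\nu$ be the product distributions on subsets of $C$ with marginals $\beta_y$ and $\min\{\beta_y,p_{vy}\}$. Keep each $y\in A_v\cap C$ independently with probability $\min\{1,\beta_y/p_{vy}\}$. The resulting set $B$ has law $\nu$.
4. With probability $\min\{1,q\mu(B)/\nu(B)\}$, *select* $B$. Otherwise decline.

If $x=m>0$, then $\mu=\nu$, so the rule always selects.

**Algorithm 2: Chain-Invitation $\pi_c$.** Let $\eta=1/(6D^2)$.

1. Solve the chain program. *List* each root $P$ independently with probability $\eta m_P$.
2. Process the listed chains in order of length, breaking ties in a fixed way. Call $P$ *real* if no earlier listed chain has the same last user, and $P$ is either a root or a one-user extension of a real chain. A real chain uses the true pair $(A_v,\xi_v)$ of $v=v(P)$. Any other chain uses a fresh private sample of this pair.
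3. To process $P$, run Select on $(m_P,x_P,w_P)$ and its set $A_v$. If it selects and $P$ is real, invite $v$. If it selects $B$ and its $\xi_v$ is $1$, list each chain $Py$ with $y\in B$ independently with probability $\eta$.
4. Stop when $b$ chains, real or not, have selected, or when no listed chain remains.

This is a valid policy. It sends at most $b$ invitations, to distinct users. The last user of a real non-root chain has been exposed by an actual initiator, so its set is known. A root always selects, and its set is needed only after it accepts.

### D. Time Complexity

There are $O(n^{d+2})$ chains. For $j>nJ$, inequality (3) follows from $w_y\le x$. The remaining instances of (3) are expressed by auxiliary variables $\zeta_y\ge0$ with
$$\zeta_y\ge iw_y-2^{i+1}p_{vy}x\quad(1\le i\le J),\qquad \sum_y\zeta_y\le jx+2^{-j}m\quad(0\le j\le nJ).$$
For fixed $d$, the chain program is therefore a linear program of polynomial size, and $\pi_c$ runs in randomized polynomial time.

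## V. Theoretical Analysis

### A. Hardness

We reduce from the following NP-complete problem [15].

**Definition 2 (X3C).** Given a set $U$ of $3\tau$ elements and $M$ distinct triples whose union is $U$, decide whether some $\tau$ of the triples cover $U$.

We may assume that $\tau$ exceeds any fixed constant. We first encode X3C in a search game on a graph of *hubs* and *links*. Put
$$r=\frac1{3\tau},\qquad L=3\tau M+1,\qquad K=M+3\tau+L+1,\qquad H=32K^2\tau.$$

A *stage* has an entry hub and $K$ other hubs: one for each triple, one for each element, $L$ bypass hubs, and an exit. The entry is linked to every triple, and each triple to its elements. The bypass hubs form a path from the entry to the exit. All these links are live. Each element also has a link to the exit, which is live independently with probability $r$. If it is live, the element is *good*.

Join $H$ independent stages by identifying each exit with the next entry. Initially only the first entry is *visible*. A move *opens* a visible hub, which makes its neighbors along live links visible. The player knows the state of every link with a visible end, and wins by opening the last exit.

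**Lemma 2.** One can compute $b=\tau^{O(1)}$ with the following properties. If an exact cover exists, some strategy wins within $b$ moves with probability at least $1-e^{-\tau}$. Otherwise, every strategy wins within $b$ moves with probability at most $e^{-\tau}$.

*Proof.* Let $\sigma=(1-r)^{3\tau}\ge1/4$ and
$$\kappa=\sum_{t=0}^{\tau-1}(1-r)^{3t}+2+(L-1)\sigma,\qquad b=1+\lfloor H(\kappa+1/8)\rfloor.$$
Extend any strategy so that it plays until it wins. Let $X_i\in[0,K]$ count the non-entry hubs of stage $i$ opened up to and including its exit. Winning takes at least $1+\sum_iX_i$ moves.

Within a stage, call the search *finished* once a good element is visible or all elements are visible. Let $T$ be the number of triples opened by then, and put
$$Y=T+2+(L-1)\mathbf 1[\text{no element is good}].$$

Suppose an exact cover exists. Open its triples until the search finishes. Then reach the exit through a good element if there is one, and through the bypass otherwise. This gives $X_i=Y$ and $\mathbb EX_i=\kappa$, and it wins in exactly $1+\sum_iX_i$ moves. By Hoeffding's inequality, it exceeds $b$ moves with probability at most $\exp(-H/(32K^2))=e^{-\tau}$.

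Now suppose there is no exact cover. Condition on the history up to the opening of the entry of stage $i$. Say that the player *gives up* if it decides to open the last bypass hub while the search is unfinished. In that case, define $T\le M$ by completing the search from that moment with the unopened triples in a fixed order.

Until the player finishes or gives up, the exit is invisible. Each element that becomes visible in the search is therefore good with conditional probability $r$. Any $t\le\tau$ triples show at most $3t$ elements and do not show all of $U$. Hence $\Pr[T>t]\ge(1-r)^{3t}$ for $0\le t\le\tau$, and so $\mathbb EY\ge\kappa+\sigma$.

If the player does not give up, then $X_i\ge Y$. If it gives up, then $X_i\ge L+1$, so
$$X_i-Y\ge(L-1)\mathbf 1[\text{some element is good}]-M.$$
At the moment of giving up, some element is still invisible. The right side thus has conditional expectation at least $(L-1)r-M=0$.

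It follows that $\mathbb E[X_i\mid\text{past}]\ge\kappa+1/4$. The Azuma–Hoeffding inequality gives $\Pr[\sum_iX_i\le H(\kappa+1/8)]\le e^{-\tau}$. ∎

**Theorem 1.** Fix $k\ge3$ and $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time policy for A-RMKCG has ratio $\Omega(n^{-1+\varepsilon})$, and none has ratio $\Omega(p_{\min}^{\lfloor k/3\rfloor-\varepsilon})$.

*Proof.* **Construction.** Choose an integer $1\le\ell\le k/3$ and let $s=k-2\ell\ge\ell$. Put $p=\tau^{-a}$ and $q=p^\ell$, where $a\ge2$ is an integer constant fixed below. Build a network from the game.

- Replace each link by a path of $s$ edges. On a link from an element to an exit, the edge at the element has probability $r$. All other edges on links have probability one.
- Give each hub $\tau/q$ *doors*. Each door is joined to its hub by a private path of $\ell$ edges, each of probability $p$. The first entry gets one extra door, whose path has probability one.
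- Attach a path of $k-\ell-1$ edges to the last exit, and attach $W$ *prize leaves* to its far end. These edges have probability one.

Doors have $\theta=1$ and all other users have $\theta=0$. All $R_j$ equal $1$, and the budget is the $b$ of Lemma 2. Note that $p_{\min}=p$.

Call a door *live* if its whole path is live. Call a hub *open* once one of its live doors has been invited, and define visibility as in the game. An open hub is at distance $\ell$ from $S$, and every other hub is farther away. The prize leaves are therefore reached exactly when the last exit is open.

**An exact cover exists.** A hub joined by a live link to an open hub is within distance $\ell+s=k-\ell$ of $S$. The policy thus sees its live doors and, if it is an element, whether it is good. Each hub has a live door except with probability $e^{-\tau}$. A policy can then follow the strategy of Lemma 2 with one invitation per move. Hence $\mathrm{OPT}\ge W/2$.

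**No exact cover exists.** An invisible hub is at distance at least $\ell+2s\ge k$ from $S$. Two facts follow. The path of an uninvited door of an invisible hub is unobserved. A link with two invisible ends is also unobserved.

By the first fact, inviting a door of an invisible hub opens that hub with conditional probability $q$. The probability that this ever happens is at most $bq$. Until it happens, the openings are legal moves, and by the second fact a player of the game can simulate the policy by sampling the door paths privately. By Lemma 2, the prize leaves are reached with probability at most $bq+e^{-\tau}$.

We use two choices of parameters. Below, the exponents in $\tau^{O(1)}$ do not depend on $a$.

1. Take $\ell=1$ and $W=1/q$. Then $n\le\tau^{O(1)}/q$. A participating door is either invited or live, so the expected number of participants other than prize leaves is $\tau^{O(1)}$.
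2. Take $\ell=\lfloor k/3\rfloor$ and $W=1/q^2$. Then there are at most $\tau^{O(1)}/q$ users other than prize leaves.

So there is a constant $C$, independent of $a$, such that in both cases $\mathrm{OPT}\le\tau^CqW$ when no exact cover exists, and in the first case $n\le\tau^C/q$.

**The gap.** Suppose a policy has the first claimed ratio and we use the first choice, or it has the second ratio and we use the second choice. When an exact cover exists, it earns $\Omega(\tau^{a\varepsilon-C}qW)$. Take $a>2C/\varepsilon$. For large $\tau$, this revenue exceeds $2\tau^CqW$.

The network has polynomial size, the revenue is at most $n$, and $qW\ge1$. Polynomially many simulations of the policy therefore decide X3C with high probability. ∎

**Remark 1.** Theorem 1 holds for every fixed revenue vector, since this changes the gap by a factor of at most $R_0/R_k$. The exponent of $n$ is optimal. Indeed, $f\le nR_0\mathbf 1[S\ne\emptyset]$, and inviting the $b$ users with the largest $\theta_u$ maximizes $\Pr[S\ne\emptyset]$, which gives ratio $1/n$.

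### B. Approximation Performance of Adaptive-Invitation

Let $\gamma$ be the minimum of $\prod_{e\in\Pi}p_e$ over all paths $\Pi$ in $G$ with at most $k-1$ edges. Then $p_{\min}^{k-1}\le\gamma\le1$.

**Lemma 3.** Let $\psi\subseteq\psi'$ be observations with initiator sets $S\subseteq S'$, and let $u$ be uninvited in $\psi'$. Then $\Delta(u|\psi)\ge\gamma\,\Delta(u|\psi')$.

*Proof.* By (2),
$$\Delta(u|\psi)=\theta_u\sum_{j=0}^ka_j\sum_{z\notin N_j(S)}\Pr[z\in N_j(\{u\})\mid\psi].$$
Since $N_j(S)\subseteq N_j(S')$, it suffices to compare the probabilities for each $j\le k$ and $z\notin N_j(S')$.

Draw the edges conditionally on $\psi'$. Then resample those observed in $\psi'$ but not in $\psi$. The result has the law of the edges conditioned on $\psi$.

Suppose the first sample contains a live path from $u$ to $z$ with at most $j$ edges, and fix one such path. If it has at most $k-1$ edges, it survives the resampling with probability at least $\gamma$. Otherwise $j=k$ and it has exactly $k$ edges. Its last edge is then unobserved in $\psi'$, because a live observed edge has both ends in $N_k(S')$. Only the first $k-1$ edges can be resampled, so the path again survives with probability at least $\gamma$. ∎

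**Theorem 2.** On every instance,
$$f_{avg}(\pi_a)\ge(1-e^{-\gamma})\,\mathrm{OPT}\ge\bigl(1-e^{-p_{\min}^{k-1}}\bigr)\mathrm{OPT}.$$
For each $k\ge2$ and $p\in(0,1]$, the infimum of $f_{avg}(\pi_a)/\mathrm{OPT}$ over instances with $p_{\min}\ge p$ equals $1-e^{-p^{k-1}}$.

*Proof.* Let $\psi_i$ be the observation after $i$ greedy steps, and let $F_i$ be the expected revenue at that point. After these steps, run an optimal policy from its beginning on the same realization. Repeated invitations gain nothing. By Lemma 3, every new invitation gains at most $\gamma^{-1}\max_u\Delta(u|\psi_i)$ in conditional expectation. Hence
$$\mathrm{OPT}\le F_i+(b/\gamma)(F_{i+1}-F_i).$$
Induction gives $F_b\ge(1-(1-\gamma/b)^b)\,\mathrm{OPT}\ge(1-e^{-\gamma})\,\mathrm{OPT}$.

For tightness, we combine the usual geometric bad example for greedy coverage with a user whose only use is information. Let $\gamma=p^{k-1}$, $b\ge3$, $g=b-1$ and $\alpha\in(\gamma,2)$. Unless stated otherwise, edges have probability one.

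- There are $g$ hubs, each adjacent to its own $W$ leaves. Each hub has $N$ doors, and each door is joined to it by a private path of $k-1$ edges of probability $p$.
- A *scout* is joined to every non-hub vertex of every door path by a private path of $k-1$ edges.
- For $t=1,\dots,b$, *decoy* $t$ is joined by a path of $k-1$ edges to a vertex adjacent to $\lfloor(\alpha/g)(1-\alpha/g)^{t-1}W\rfloor$ leaves of each hub. Different decoys use disjoint leaves.

The doors, the scout and the decoys have $\theta=1$, and all other users have $\theta=0$. All revenues equal $1$. As $W\to\infty$, the number of users other than leaves stays fixed.

The scout reaches no leaf but reveals all door paths. A door reaches the leaves of its hub if its path is live, and it reaches no other leaves. A decoy reaches exactly its own leaves and reveals no random edge. Inviting the scout and then a live door of each hub shows that
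$$\mathrm{OPT}\ge gW\bigl(1-(1-\gamma)^N\bigr).$$

After decoys $1,\dots,t-1$ have been invited, decoy $t$ gains $\alpha(1-\alpha/g)^{t-1}W+O(1)$, and later decoys gain less. A door gains $\gamma(1-\alpha/g)^{t-1}W+O(1)$, and the scout gains $O(1)$. For large $W$, greedy therefore invites the $b$ decoys and earns $gW(1-(1-\alpha/g)^b)+O(1)$. Let $W\to\infty$, then $N,b\to\infty$, and then $\alpha\downarrow\gamma$. ∎

**Remark 2.** As in [1], the guarantee concerns exact marginal gains. Monte-Carlo estimates of $\Delta(u|\psi)/\theta_u$ with additive error $\varepsilon R_0/(2b)$ lose at most $\varepsilon\,\mathrm{OPT}$ in total, because $\mathrm{OPT}\ge R_0\max_u\theta_u$.

**Remark 3.** In the example, take $k=2$, $b=3$, $p\le1/8$, $\alpha=2p$, $N=\lceil1/p\rceil$ and $W=\lceil C/p^2\rceil$ for a large constant $C$. Every decoy gains at least $1.5pW-2$, while any other user gains at most $pW+O(1/p)$. Greedy earns $O(pW)$, whereas $\mathrm{OPT}=\Omega(W)$. Since $n=\Theta(p^{-2})$, the ratio is $O(n^{-1/2})$.

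### C. Approximation Performance of Chain-Invitation

Let $k=2$. We work in the directed form of Lemma 1. We first show that the chain program retains enough of $\mathrm{OPT}$, and then that rounding loses only a constant factor.

**Lemma 4.** Let $\mathcal E$ be an event independent of $A_v$, and let $\mathcal I\subseteq\mathcal E$ be any event. Then $m=\Pr[\mathcal E]$, $x=\Pr[\mathcal I]$ and $w_y=\Pr[\mathcal I,\ y\in A_v]$ form an admissible triple for $v$.

*Proof.* Only (3) needs an argument. Let $Z=\sum_{y\in A_v}\lambda_y$ and $Z_0=2\sum_{y:\lambda_y>0}2^{\lambda_y}p_{vy}$. By independence, $\mathbb E2^Z\le e^{Z_0/2}\le2^{Z_0}$. Since $t\le2^t$ for all real $t$,
$$Z\mathbf 1_{\mathcal I}\le(Z_0+j)\mathbf 1_{\mathcal I}+2^{Z-Z_0-j}\mathbf 1_{\mathcal E}.$$
Taking expectations gives (3). ∎

**Lemma 5.** $\mathrm{LP}\ge\mathrm{OPT}/\Lambda$, where $\Lambda=8d+3+16\log^{(d)}n$.

*Proof.* Run an optimal policy. If $y$ is first exposed by the acceptance of a user $u\ne y$, call $u$ the *parent* of $y$. An exposed user without a parent is an initiator that was invited while unexposed.

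Lines of descent may be long. We will cut them wherever an uninformed invitation of the parent could replace the informed one, and show that few long pieces survive.

**Step 1: marks.** A user may carry several marks from $\{0,\dots,d\}$. Every user with a parent has mark $0$. Suppose mark $i<d$ has been defined. Let $(m_u^i,x_u^i,w_u^i)$ be the triple of Lemma 4 for the events
$$\mathcal E=\{u\text{ has mark }i\},\qquad \mathcal I=\mathcal E\cap\{u\text{ is invited after its exposure}\}.$$
Call the pair $(u,y)$ *$i$-biased* if $w^i_{u,y}>8p_{uy}x_u^i$. This is a fixed property of the pair and does not depend on the run. A user $y$ gets mark $i+1$ if its parent $u$ has mark $i$ and $(u,y)$ is $i$-biased. The marks of a user are determined before its own set is read, so Lemma 4 applies.

Let $n_i$ be the expected number of users with mark $i$. We claim that
$$n_i\le16b\log^{(i)}n. \tag{4}$$
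This is clear for $i=0$. Apply (3) at $u$, with $\lambda$ the indicator of those $y$ for which $(u,y)$ is $i$-biased. The first term on the right is then at most half of the left side. Thus
$$\sum_{y:\,(u,y)\text{ is }i\text{-biased}}w^i_{u,y}\le2jx_u^i+2^{1-j}m_u^i.$$
Summing over $u$ and using $\sum_ux_u^i\le b$ gives $n_{i+1}\le2jb+2^{1-j}n_i$. With $j=\lceil\log_2\log^{(i)}n\rceil+4$, this is at most $b(2\log_2\log^{(i)}n+12)$, which proves (4).

**Step 2: labels.** An exposed user $u$ without a parent gets the label $(u)$. A user $y$ with parent $u$ gets the label $(u,y)$ in each of these cases:

- (a) $u$ has no parent;
- (b) $u$ has a mark $i<d$ for which $(u,y)$ is not $i$-biased;
- (c) $u$ has mark $d$.

Otherwise, the label of $y$ is the label of $u$ followed by $y$.

By induction, a user whose label has length $l\ge2$ has all the marks $0,\dots,l-2$. Case (c) then limits the length to $d+2$. The entries of a label are distinct, and all but the last are initiators. Every label is therefore a chain. The label of a user is also determined before its own set is read.

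**Step 3: the solution.** For $|P|\ge2$ and $v=v(P)$, let $(m_P,x_P,w_P)$ be the triple of Lemma 4 for
$$\mathcal E=\{v\text{ has label }P\},\qquad \mathcal I=\mathcal E\cap\{v\text{ is invited after its exposure}\}.$$
For a root $(u)$, let $\rho_u=\Pr[u\text{ is invited}]$ and set
$$m_{(u)}=x_{(u)}=(1+8d)\rho_u+\Pr[u\text{ has mark }d],\qquad w_{(u),y}=p_{uy}x_{(u)}.$$
This is a multiple of the triple for the sure event, so (C1) holds.

Credit each collected target to one chain. Credit $(0,z)$ to the root $(z)$, and $(1,z)$ to the label of $z$. Credit $(2,z)$ to the label of the first exposed $v$ with $z\in A_v$. Let $c_{P,t}$ be the probability that $t$ is credited to $P$. Then (C3) holds, and the objective value is $\mathrm{OPT}$.

Next we show $m_{Py}\le\theta_{v(P)}w_{P,y}$. The answer of a user is independent of its set and of the decision to invite it. For $|P|\ge2$, the inequality follows directly. For $P=(u)$, cases (a), (b) and (c) contribute to $m_{(u,y)}$ at most
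$$\theta_up_{uy}\rho_u,\qquad 8d\,\theta_up_{uy}\rho_u,\qquad \theta_up_{uy}\Pr[u\text{ has mark }d],$$
respectively. These sum to $\theta_uw_{(u),y}$. Lowering entries of $w$ now gives (C2).

Consider (C4) for nonempty $Q$. A label properly extending $Q$ can occur only if $v(Q)$ is invited and accepts and, when $|Q|\ge2$, has label $Q$. This event has probability at most $s_Q$. In any run there are at most $b$ invitations, each user has at most one label, and each target is credited at most once. All three inequalities follow.

For $Q=\emptyset$, the three sums in (C4) are at most $(2+8d)b+n_d$, $8d+3$ and $1$. By (4), dividing all variables by $\Lambda$ satisfies these constraints. The other constraints are homogeneous and remain valid. ∎

**Lemma 6.** On an admissible triple with $x>0$, Select selects with probability at most $x/m$. Let $\mathcal B_y$ be the event that it selects a set containing $y$. Then, for $y\ne y'$,
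$$\frac{w_y}{200m}\le\Pr[\mathcal B_y]\le\frac{w_y}{m},\qquad \Pr[\mathcal B_y\cap\mathcal B_{y'}]\le\frac{w_{y'}}{x}\Pr[\mathcal B_y].$$

*Proof.* Given $C$, a set $B$ is selected with probability $\min\{\nu(B),q\mu(B)\}\le q\mu(B)$. This gives the upper bounds $q$, $q\beta_y$ and $q\beta_y\beta_{y'}$ for selecting, for $\mathcal B_y$, and for $\mathcal B_y\cap\mathcal B_{y'}$. Since $q\beta_y\beta_{y'}=\frac{w_y}{256m}\cdot\frac{w_{y'}}x$, only the lower bound on $\Pr[\mathcal B_y]$ remains.

The inequalities $w_y\le x$ and $w_y\le p_{vy}m$ give $\lambda_y\le J$ and $\lambda_y\le j$. If $\lambda_y>0$, minimality gives $2^{\lambda_y}p_{vy}<4\beta_y$. Dividing (3) by $x$ therefore yields
$$16\sum_y\lambda_y\beta_y\le8\sum_y\lambda_y\beta_y+j+1,\qquad\text{so}\qquad\sum_y\lambda_y\beta_y\le\frac{j+1}8.$$

Fix $y$ with $\beta_y>0$, suppose $y\in C$, and draw $B$ from $\mu$ conditioned on $y\in B$. Write $\lambda(B)=\sum_{z\in B}\lambda_z$.

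- If $y$ is heavy, the heavy users have total $\beta$-mass at most $1/4$. So $B=\{y\}$ with probability at least $3/4$.
- If $y$ is light, Markov's inequality gives $\lambda(B\setminus\{y\})\le(j+1)/2$ with probability at least $3/4$.

In both cases $\lambda(B)\le j+1$ with probability at least $3/4$. For such $B$,
$$\frac{\mu(B)}{\nu(B)}\le\prod_{z\in B}\max\{1,\beta_z/p_{vz}\}\le2^{\lambda(B)}\le\frac4q,$$
so $B$ is selected with probability at least $q\mu(B)/4$. Hence
$$\Pr[\mathcal B_y]\ge\frac12\cdot\frac34\cdot\frac{q\beta_y}4=\frac{3w_y}{512m}\ge\frac{w_y}{200m}.\qquad∎$$

**Lemma 7.** $f_{avg}(\pi_c)\ge\dfrac1{2D}\Bigl(\dfrac\eta{200}\Bigr)^D\,\mathrm{LP}$.

*Proof.* For the analysis, let the listing process continue after the policy stops. Each true pair $(A_v,\xi_v)$ is used by at most one chain, and the decision to use it does not depend on it. The process therefore has the same law as if every listed chain used an independent sample.

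When a listed chain $P$ hits $t$ with its sample, let it *claim* $t$ with probability $c_{P,t}/(h_{P,t}m_P)$. This is at most one by (C3). Thus a listed $P$ claims $t$ with probability $c_{P,t}/m_P$.

By Lemma 6 and (C2),
$$\frac{\eta}{200}\cdot\frac{m_{Py}}{m_P}\le\Pr[Py\text{ listed}\mid P\text{ listed}]\le\frac{m_{Py}}{m_P}. \tag{5}$$
Consequently $\Pr[P\text{ claims }t]\ge(\eta/200)^Dc_{P,t}$.

Fix $P,t$ with $c_{P,t}>0$, and condition on $P$ claiming $t$. Call a chain $P'$ a *rival* if neither of $P,P'$ is a prefix of the other. Let $Q$ be their longest common prefix, continued by $y$ in $P$ and by $y'$ in $P'$. If $Q$ is nonempty, Lemma 6 and (C2) give
$$\Pr[Qy'\text{ listed}\mid Qy\text{ listed}]\le\eta\,\frac{w_{Q,y'}}{x_Q}=\eta\,\frac{m_{Qy'}}{s_Q}.$$
The final bound also holds for $Q=\emptyset$, because roots are listed independently. The two branches use independent samples from then on. By (5),
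$$\Pr[P'\text{ listed}\mid P\text{ claims }t]\le\eta\,m_{P'}/s_Q.$$
Under the same conditioning, $P'$ selects with probability at most $\eta x_{P'}/s_Q$, and claims $t$ with probability at most $\eta c_{P',t}/s_Q$.

Let $l=\max\{1,|P|-1\}$, so that $l\le\min\{b,D\}$. Summing over the at most $D$ prefixes $Q\prec P$ and using (C4), we bound three bad events.

1. Some listed rival ends in a user of $P$. This has probability at most $D^2\eta$.
2. Some rival claims $t$. This has probability at most $D\eta$.
3. At least $b-l+1$ rivals select. The expected number that select is at most $D\eta b$, and $b-l+1\ge b/l\ge b/D$. By Markov's inequality, this has probability at most $D^2\eta$.

With conditional probability at least $1-3D^2\eta=1/2$, none of these occurs. In that case say that $P$ *wins* $t$.

Suppose $P$ wins $t$. Every chain processed before $P$ is a prefix of $P$ or a rival. Since event 1 does not occur, $P$ and all its nonempty prefixes are real. Since event 3 does not occur, the first $l$ users of $P$ are invited before the policy stops. They all accept, because $P$ claims $t$. The target $t$ is therefore actually collected.

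Two chains of the same length cannot both win $t$. Hence, for each length $i$,
$$f_{avg}(\pi_c)\ge\frac12\Bigl(\frac\eta{200}\Bigr)^D\sum_t\sum_{|P|=i}a_tc_{P,t}.$$
Averaging over $i=1,\dots,D$ completes the proof. ∎

**Theorem 3.** For every fixed $d\ge1$ there is a constant $c_d>0$ with the following property. For $k=2$ and arbitrary edge probabilities, acceptance probabilities, revenues and budget, Chain-Invitation runs in randomized polynomial time, never exceeds the budget, and satisfies
$$f_{avg}(\pi_c)\ge\frac{c_d}{\log^{(d)}n}\,\mathrm{OPT}.$$

*Proof.* Section IV gives feasibility and the running time. Lemmas 1, 5 and 7 give the ratio, since $D\le d+2$ and $\Lambda\le(8d+19)\log^{(d)}n$. ∎

## VI. Conclusion

The $(1-1/e)$ theorem of Guo and Wu consists of two special cases of the tight bound $1-e^{-p_{\min}^{k-1}}$. When the probabilities are unrestricted, the problem changes sharply between two hops and three. For two hops, the loss can be reduced to any fixed iterated logarithm of $n$. For three or more, a loss of $n^{1-\varepsilon}$ is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

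Two questions remain open. (1) We do not know whether $k=2$ admits a constant ratio in polynomial time. Our constant $c_d$ is small and the chain program is large, so Theorem 3 is a complexity result and not a practical method. (2) For $k\ge3$, the optimal exponent of $p_{\min}$ lies between $\lfloor k/3\rfloor$ and $k-1$, and we have not determined it.
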